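\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{Trading Samples for Weisfeiler--Leman Dimension\\ in Randomized Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic invariant graph networks are limited by the Weisfeiler--Leman (WL) hierarchy. Randomized Linear Classifiers (RLCs) were proposed as a way around this limit, but it was not known how far they get with a bounded number of samples. We show that every task on $n$-vertex graphs that an RLC solves with $m$ samples is decided by WL of dimension $O(\log^3(mn))$. No assumption is made on the weights, the network that generates them, or the data. Conversely, dimension $\Omega(\log m)$ can be necessary throughout the range $n^5\le m\le 2^n$. Polynomially many samples therefore beat every fixed level of the hierarchy, and never go beyond a polylogarithmic level. For tensors of order six the answer changes: $O(n^2)$ samples solve a task that requires dimension $\Omega(n)$. The upper bound comes from a general theorem: after a random relabeling, every linear statistic has almost the same characteristic function on two WL-equivalent graphs. It also applies to linear sketches and linear decision trees.
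\end{abstract}

\section{Introduction}

Building invariance into a graph model restricts what the model can express. Message-passing networks separate no more graphs than the first level of the Weisfeiler--Leman (WL) hierarchy~\cite{morris,xu}. Invariant networks reach higher levels by using tensors of higher order~\cite{maron,geerts}, and separating all $n$-vertex graphs takes order $\Omega(n)$~\cite{cfi}.

Cotta, Yehuda, Schuster and Maddison~\cite{cotta} proposed to pay for invariance with randomness instead. A \emph{Randomized Linear Classifier} (RLC) draws $m$ halfspaces, independently of its input, and returns their majority vote. An invariant distribution of halfspaces gives an invariant distribution of votes. They argue that this frees the expressive power of the model from isomorphism testing. However, their sample bounds involve the bias of a single vote, which may be exponentially small. This leaves the central question open: \emph{how much expressive power do $m$ samples provide, compared with deterministic invariant models?}

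We answer this question up to a polynomial in the WL dimension. Our contributions are as follows.
\begin{itemize}[leftmargin=2em]
\item[i)] We prove that a linear statistic can barely tell apart random relabelings of two WL-equivalent graphs (Theorem~\ref{thm:char}). Hence every graph task that an RLC solves with $m$ samples is decided by WL of dimension $O(\log^3(mn))$ (Theorem~\ref{thm:upper}). Similar bounds hold for linear sketches and linear decision trees (Corollary~\ref{cor:sketch}).
\item[ii)] We give explicit tasks, defined on all $n$-vertex graphs, that an invariant RLC solves with $m$ samples and that need dimension $\Omega(\log m)$ (Theorem~\ref{thm:lower}). So the advantage of randomness is unbounded already for polynomial $m$.
\item[iii)] We show that the upper bound fails for higher-order data. On tensors of order six, $O(n^2)$ samples solve a task that needs dimension $\Omega(n)$ (Theorem~\ref{thm:tensor}).
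\end{itemize}

\subsection{Related Work}

\noindent\textbf{Randomized invariant models.} RLCs are a case of the coin-flipping networks of~\cite{sieradzki}. Averaging over relabelings~\cite{murphy} and random node features~\cite{abboud} give universal graph models, and Grohe~\cite{grohe} relates the latter to threshold circuits. Closest in spirit to our question, Nerem et al.~\cite{nerem} count the trials needed by message passing with random colors. They prove exponential lower bounds on particular graph pairs, and incomparability with each fixed higher-order level of WL. Our upper bound concerns a different model and covers every task that it solves.

\medskip\noindent\textbf{Symmetric computation.} The WL hierarchy also limits symmetric circuits~\cite{anderson,dawar}. Bhattacharyya~\cite{bhattacharyya} shows that symmetry costs few parameters once the target is known to be $1$-WL-invariant. We deduce WL-invariance from the existence of an efficient classifier. Such a deduction is familiar for polynomials of low degree, whose averages over relabelings are combinations of small subgraph counts; see~\cite{dell,curticapean}. It does not apply directly here, since majorities and parities have no uniform approximation of low degree. Discrepancy arguments~\cite{hajnal} give lower bounds against majorities of halfspaces for particular functions, but do not relate them to WL.

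\medskip\noindent\textbf{Anticoncentration.} Our proof borrows decoupling and the dichotomy between low and high rank from the study of random quadratic forms~\cite{ctv,ksss}. It uses dissociated sequences as in Chang's lemma~\cite{chang}, and an energy argument as in weak regularity~\cite{frieze}. Its last step is related to the fact that WL determines the spectra of symmetric powers of a graph~\cite{alzaga}. Both separations use the construction of Cai, F\"urer and Immerman~\cite{cfi}, whose parity is well known to be easy to compute from an ordering. What we add there is that one random linear statistic detects it.

\section{Randomized Linear Classifiers}

We identify a simple undirected graph on $[n]$, $n\ge2$, with a vector $x\in\{0,1\}^{\binom n2}$. A \emph{task} is a set $\cX$ of such graphs, closed under isomorphism, together with an isomorphism-invariant labeling $y\colon\cX\to\{-1,1\}$. We set $\sgn(0)=1$.

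\begin{definition}[RLCs]
An RLC is a random pair $(\mathbf a,\mathbf b)$, which votes $\sgn(\langle\mathbf a,x\rangle-\mathbf b)$ on input $x$. Its \emph{score} $F(x)$ is the expected vote. For odd $m$, it \emph{solves a task with $m$ samples} if, for every $x\in\cX$, the majority of $m$ independent votes equals $y(x)$ with probability at least $2/3$.
\end{definition}

If $y(x)F(x)\ge\gamma$ on $\cX$, then $O(\gamma^{-2})$ samples suffice by Hoeffding's inequality. In the other direction, a vote is within total variation distance $|F(x)|/2$ of a fair coin. So if $m$ samples suffice, then
\begin{equation}\label{eq:margin}
y(x)F(x)\ge \frac1{3m}\qquad\text{for all }x\in\cX .
\end{equation}
Our upper bound allows any distribution of $(\mathbf a,\mathbf b)$, invariant or not. Our constructions have the restricted form of the Randomized Graph Classifiers (RGraphCs) of~\cite{cotta}: each weight is one fixed function of a shared noise variable and of independent noise variables at its vertices.

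Write $G\equiv_kH$ if $G$ and $H$ satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables. For $k\ge2$, this holds exactly when $(k-1)$-dimensional WL does not distinguish them~\cite{cfi}, and exactly when no invariant graph network of tensor order $k$ does~\cite{maron,geerts}.

\begin{definition}[Width]
The \emph{width} of a task is the least $k$ such that $y(G)=y(H)$ whenever $G,H\in\cX$ and $G\equiv_kH$.
\end{definition}

This is the counting width of~\cite{dawar}. It measures the tensor order that a deterministic invariant network needs in order to separate the two classes.

\section{Invariant Tasks and the Weisfeiler--Leman Hierarchy}

An \emph{ordering} of an $n$-vertex graph $G$ is a list $v=(v_1,\dots,v_n)$ of its vertices. Let $A$ be the adjacency matrix of $G$, and let $G^v$ be the graph on $[n]$ with entries $A_{v_av_b}$. Put $\chi(t)=\exp(2\pi\mathrm it)$. For a real symmetric matrix $\Theta$ with zero diagonal and a uniformly random ordering, define
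\[
Q(v)=\sum_{a<b}\Theta_{ab}A_{v_av_b},\qquad Z_\Theta(G)=\E_v\,\chi(Q(v)).
\]

\begin{theorem}[WL controls all linear statistics]\label{thm:char}
There is an absolute constant $C$ with the following property. Let $K\ge\log n$ and $k\ge CK^3$. If $G$ and $H$ have $n$ vertices and $G\equiv_kH$, then
\[
|Z_\Theta(G)-Z_\Theta(H)|\le e^{-K}\qquad\text{for every }\Theta .
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The entries of $\Theta$ are unrestricted, so $Z_\Theta$ is sensitive to parities, and comparing a few moments of $Q$ is not enough. We first prove an inverse theorem. Unless $Z_\Theta(G)$ is tiny, we can individualize $O(K^3)$ vertices so that $Q$ splits modulo one into two parts. The first can be read from vertex colors and from the neighborhoods of a few exceptional vertices. The second is a real quadratic form of small energy. We then show that the phase of this form is close in $L^2$ to a function of degree $O(K^3)$ on the symmetric group. Finally, we construct such an approximation using only operations that WL can follow.

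\subsection{RLCs for graph data}

\begin{theorem}[Upper bound]\label{thm:upper}
If an RLC solves a task on $n$-vertex graphs with $m$ samples, then the task has width $O(\log^3(mn))$.
\end{theorem}

For example, every task of linear width needs $\exp(\Omega(n^{1/3}))$ samples, however large the generating network is.

\medskip\noindent\textbf{Would a better use of the linear measurements help?} We can allow adaptivity, or an arbitrary decoder. A \emph{linear decision tree} queries halfspaces adaptively. An \emph{$s$-bit linear sketch} applies a homomorphism from $\mathbb Z^{\binom n2}$ to an abelian group of order at most $2^s$, followed by any decision rule. In both cases we allow a distribution over such algorithms, correct with probability $2/3$ on each input.

\begin{corollary}\label{cor:sketch}
A task solved by a randomized linear decision tree of depth $d\ge1$ has width $O(d^3\log^3n)$. A task solved by a randomized $s$-bit linear sketch has width $O((s+\log n)^3)$.
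\end{corollary}

\noindent\textbf{Does randomness provide any advantage?} It does. Let $U$ be a uniformly random set of vertices, let $e(U)$ count the edges inside $U$, and put $\Gamma(G)=\E_U(-1)^{e(U)}$. Define $y_r(G)=1$ if $\Gamma(G)\ge2^{-r}$, and $y_r(G)=-1$ otherwise.

\begin{theorem}[Lower bound]\label{thm:lower}
For $1\le r\le n/5$, the task $y_r$ on all $n$-vertex graphs has width $\Omega(r)$. It is solved by an RLC of RGraphC form with $O(4^rn^4)$ samples.
\end{theorem}

Let $w(n,m)$ be the largest width of a graph task that is solvable with $m$ samples. For large $n$ and $n^5\le m\le2^n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c\log m\ \le\ w(n,m)\ \le\ C\log^3m .
\]

\subsection{RLCs for higher-order data}

The definitions extend to tensors $x\in\{0,1\}^{[n]^6}$, that is, to relations of arity six, where a permutation acts on all six indices at once.

\begin{theorem}[Exponential advantage]\label{thm:tensor}
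For every sufficiently large $n$ divisible by $6$, there is a task on tensors of order six that has width $\Omega(n)$ and is solved by an invariant RLC with $O(n^2)$ samples.
\end{theorem}

The domain of this task consists of two isomorphism classes. No task has width above $n$. So on these inputs polynomially many samples reach the top of the hierarchy up to a constant factor, while on graphs they reach only a polylogarithmic level.

\section{Conclusions}

Randomness does relax the tradeoff between invariance and resources, by an amount that depends on the type of data. For linear classifiers with polynomially many samples, it is worth polylogarithmically many WL levels on graphs and linearly many on tensors of order six. We have not closed the gap between $\log m$ and $\log^3m$. Our upper bound concerns simple undirected graphs, and it bounds the tensor order of a deterministic network, not its number of channels. The least tensor order at which Theorem~\ref{thm:tensor} holds also remains open.

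\appendix
\section{Proofs}\label{app}

\subsection{Conventions and decoupling}

The constants $c,C$ and those hidden in $O(\cdot)$ and $\lesssim$ are absolute. In the proof of Theorem~\ref{thm:char}, $K\ge\log n$ is an integer, and a quantity is \emph{negligible} if its absolute value is at most $n^Ce^{-cK}$. It suffices to show that $Z_\Theta(G)-Z_\Theta(H)$ is negligible, since we may then replace $K$ by a large multiple. If $k\ge n$, the graphs are isomorphic. So we assume $n\ge CK^3$ with $C$ as large as needed. In particular, $n$ and $K$ are large. Write $Z=Z_\Theta(G)$, and let $V$ be the vertex set of $G$.

We use three standard inequalities. Each holds except with probability $O(e^{-t})$.
\begin{itemize}[leftmargin=2em]
\item \emph{Freedman}~\cite{freedman}. A martingale with increments bounded by $B$ and total conditional variance at most $\sigma^2$ stays within $O(\sigma\sqrt t+Bt)$ of its initial value.
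\item \emph{Chernoff}. A sum of adapted variables in $[0,B]$ lies between $M/2-O(Bt)$ and $2M+O(Bt)$, where $M$ is the sum of their conditional means.
\item \emph{Bernstein for permutations}~\cite[Theorem 4.3]{bdr}. If $|x_{ia}|\le B$, then $\sum_ax_{v_aa}$ is within $O\big((tn^{-1}\sum x_{ia}^2)^{1/2}+Bt\big)$ of its mean.
\end{itemize}

Put $\psi(t)=|\chi(t)-1|^2$. Then $\sqrt\psi$ is subadditive, $\sin^2 2\pi t\le\psi(t)$, $|\cos\pi t|\le e^{-\psi(t)/8}$, and $\psi(t)\ge16t^2$ for $|t|\le1/2$. Also,
\begin{equation}\label{eq:psi}
\psi(y+z)=\psi(y)+\psi(z)-\tfrac12\psi(y)\psi(z)+2\sin(2\pi y)\sin(2\pi z).
\end{equation}

Elements of $[n]$ are called \emph{positions}. A \emph{line} is a vertex or a position. Two objects \emph{meet} if they share a line, and are \emph{disjoint} otherwise. A \emph{swap} $q=(i,i';a,a')$ consists of two distinct vertices and two distinct positions. In state $0$ it puts $i$ at $a$ and $i'$ at $a'$; in state $1$ it exchanges them. For a function on swaps, write $\int\phi=n\,\E_q\phi(q)$ with $q$ uniform, and use the corresponding inner product. The swaps through a given line have measure $2$.

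A \emph{frame} is a sequence of $\lfloor n/2\rfloor$ disjoint swaps. A choice of states determines an ordering, with the leftover vertex at the leftover position if $n$ is odd. On a frame, $Q$ is a quadratic polynomial in the states. Its mixed coefficient at $p=(j,j';b,b')$ and $q=(i,i';a,a')$ is
\[
D(p,q)=\alpha\beta,\qquad
\begin{aligned}
\alpha&=A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'},\\
\beta=\beta(a,a';b,b')&=\Theta_{ab}-\Theta_{ab'}-\Theta_{a'b}+\Theta_{a'b'}.
\end{aligned}
\]
We use these formulas as definitions when some indices coincide.

\begin{lemma}\label{lem:lines}
Consider objects that each use at most eight lines and have nonnegative weights of total $w$. Suppose the objects through any one line weigh at most $B$. Make at most $n/256$ successive draws of at most four lines each, so that, given the past, each line is drawn with probability at most $4/n$. Except with probability $O(e^{-cw/B})$, the objects that meet a draw weigh at most $w/2$.
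\end{lemma}
\begin{proof}
The weight met by one draw is at most $4B$ and has conditional mean at most $32w/n$. Apply Chernoff's inequality.
\end{proof}

\begin{lemma}[Decoupling]\label{lem:dec}
Fix disjoint swaps $p_1,\dots,p_r$ with $r\le n/4$, and a set $J\subseteq[r]$. For $t\in J$ let the $\xi_t$ be independent differences of two fair bits, and let $\xi_t=0$ otherwise. Put
\[
Y_\xi(q)=\sum_t\xi_tD(p_t,q),\qquad W(\xi)=\int\one[q\text{ is disjoint from all }p_t]\,\psi(Y_\xi(q)).
\]
For a frame containing the $p_t$, let $\Lambda(\xi)=\exp(-\frac18\sum_q\psi(Y_\xi(q)))$, summing over its other swaps.
\begin{enumerate}[label=(\alph*)]
\item The mean of $\chi(Q)$ over the states of the frame has squared modulus at most $\E_\xi\Lambda(\xi)$.
\item If the other swaps are chosen uniformly, then $\E\Lambda(\xi)\lesssim e^{-cW(\xi)}$ for each $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma$ be the states in $J$ and $\tau$ the remaining states. By Cauchy--Schwarz, the squared modulus is at most $\E_{\sigma,\sigma'}\E_\tau\chi(Q(\sigma,\tau)-Q(\sigma',\tau))$. The argument of $\chi$ is affine in $\tau$, with coefficient $Y_{\sigma-\sigma'}(q)$ at $\tau_q$. So the inner mean has modulus $\prod_q|\cos\pi Y_{\sigma-\sigma'}(q)|\le\Lambda(\sigma-\sigma')$.

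(b) Draw the other swaps in turn on the remaining $n'\ge n/2$ vertices and positions. Weight each available swap by its contribution to $W=W(\xi)$. Each line carries weight $O(1)$. By Lemma~\ref{lem:lines}, except with probability $O(e^{-cW})$, the conditional mean of $\psi(Y_\xi(q))$ is at least $W/2n$ for each of the first $\lfloor n'/256\rfloor$ draws. Chernoff's inequality gives $\sum_q\psi(Y_\xi(q))\gtrsim W$ except with probability $O(e^{-cW})$.
\end{proof}

\subsection{Removing large loads}

To \emph{pin} a tuple $s$ of vertices is to take the coarsest equitable partition of $V$ in which they are singletons. Here equitable means that the number of neighbors a vertex has in any cell depends only on its own cell. Color refinement computes this partition. Vertices in one cell have the same adjacencies to $s$.

A random tuple of $\lceil2\log_2n\rceil$ vertices separates, with positive probability, every two rows of $A$ that differ in more than $n/2$ places. Fix such a tuple $s_0$ and include it in every $s$ below. Then
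\begin{equation}\label{eq:half}
\text{rows of $A$ indexed by the same cell agree in at least $n/2$ places.}
\end{equation}

The \emph{residual} $R$ of $s$ has $R_{ii}=0$. For $i\ne j$, $R_{ij}$ is $A_{ij}$ minus the edge density between the cells of $i$ and $j$, taken over pairs of distinct vertices. Thus $R$ is symmetric. By equitability, each row of $R$ sums to zero on each cell $P$, and $\sum_{j\in P}R_{ij}^2$ depends on $i$ only through its cell. If $s'$ extends $s$ and has residual $R'$, then for each $s$-cell $P$,
\begin{equation}\label{eq:pyth}
\sum_{j\in P}R_{ij}^2=\sum_{j\in P}(R'_{ij})^2+\sum_{j\in P}(R_{ij}-R'_{ij})^2 .
\end{equation}

Let $\kappa(a,a';b,b')=\psi(\beta(a,a';b,b'))$ if the four positions are distinct, and $0$ otherwise. It is symmetric in the two pairs. A \emph{triple} $(i,a,a')$ is a vertex with two distinct positions. For a set $\cL$ of triples, define the \emph{load} of a triple and the \emph{energy} of $\cL$ by
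\[
\mathrm{load}(i,a,a')=\frac1{n^2}\sum_{(j,b,b')\in\cL}R_{ij}^2\,\kappa(a,a';b,b'),\qquad
\cE=\frac1{n^2}\sum_{(i,a,a')\in\cL}\mathrm{load}(i,a,a').
\]
The \emph{full load} is the load when $\cL$ contains all triples.

\begin{lemma}\label{lem:heavy}
Either $Z$ is negligible, or there are a tuple $s$ of length $O(K)$ and a power of two $\lambda_0=O(K)$ such that only $O(K^2n^2)$ triples have full load above $\lambda_0$.
\end{lemma}
\begin{proof}
Choose a large integer $C_1$, then a much larger $C_2$, and a power of two $\lambda_0\in[C_2K,2C_2K]$. Suppose that every extension of $s_0$ by at most $2K$ vertices leaves at least $3C_1K^2n^2$ triples of full load above $\lambda_0$. We show that $Z$ is negligible.

Given swaps $p_1,\dots,p_t$ with $t<K$, call a swap $p$ \emph{far} from them if
\[
\int\psi(Y)\ge\lambda_0/8\quad\text{for every }Y=D(p,\cdot)+\sum_{l\le t}\xi_lD(p_l,\cdot),\quad \xi\in\{0,\pm1\}^t .
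\]

\emph{There are many far swaps.} Pin $s_0$ and the vertices of $p_1,\dots,p_t$, and let $(j,b,b')$ have full load above $\lambda_0$. Draw $i,i',a,a'$ independently and uniformly, and draw $i^*$ uniformly from the cell of $i$. The probability $\pi_j$ that $A_{ij}\ne A_{i^*j}$ is twice the average variance of column $j$ within cells. Hence $n\pi_j\ge2\sum_iR_{ij}^2$. By \eqref{eq:half} and averaging, at least $n/3$ vertices $j'$ satisfy
\[
\Pr(A_{ij}\ne A_{i^*j},\ A_{ij'}=A_{i^*j'})\ge\pi_j/4 .
\]
Take such a $j'$ and put $p=(j,j';b,b')$. On the displayed event, $Y(i,i^*;a,a')=\pm\beta(a,a';b,b')$, because each $D(p_l,\cdot)$ vanishes there. We always have $Y(i,i^*;a,a')=Y(i,i';a,a')-Y(i^*,i';a,a')$, and $Y$ vanishes when its two vertices or its two positions coincide. Since $i^*$ is uniform,
\[
\int\psi(Y)\ge\frac n4\,\E\,\psi(Y(i,i^*;a,a'))\ge\frac{n\pi_j}{16}\cdot\frac1{n^2}\sum_{a,a'}\kappa(a,a';b,b')\ge\frac{\lambda_0}8 .
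\]
So we can fix a set $U(p_1,\dots,p_t)$ of exactly $C_1K^2n^3$ far swaps. Call $p_1,\dots,p_K$ \emph{admissible} if $p_{t+1}\in U(p_1,\dots,p_t)$ for all $0\le t<K$.

\emph{A random frame contains an admissible sequence.} Look at its first $\ell=\lfloor n/(256K)\rfloor$ swaps. There are at most $n^{4K}\le e^{4K^2}$ sets $U$, and each line lies in at most $2n^3$ swaps. By Lemma~\ref{lem:lines} and a union bound, except with negligible probability, half of every $U$ is disjoint from all $\ell$ swaps. Scan these swaps and select each one that belongs to the current $U$. While half of that set remains, each draw succeeds with conditional probability at least $C_1K^2/2n$. By Chernoff's inequality, we select $K$ swaps except with negligible probability.

\emph{Conclusion.} The expected number of admissible subsequences of the first $\ell$ swaps is at most $\binom\ell K(2C_1K^2/n)^K\le C_1^K$. Consider an admissible sequence and $\xi\ne0$. The last nonzero coordinate of $\xi$ shows that $W(\xi)\ge\lambda_0/8-O(K)$, since the swaps meeting the sequence have measure $O(K)$. Apply Lemma~\ref{lem:dec}(a) to one admissible subsequence. The term $\xi=0$ contributes $2^{-K}$. Bound the other terms by their sum over all admissible subsequences, and apply Lemma~\ref{lem:dec}(b) to each. Up to a negligible error,
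\[
|Z|^2\lesssim 2^{-K}+C_1^Ke^{-c\lambda_0+O(K)},
\]
which is negligible when $C_2$ is large.
\end{proof}

\subsection{The inverse theorem}

Call $\cL$ \emph{regular} for $s$ if membership of $(i,a,a')$ depends on $i$ only through its cell, and each pair $(a,a')$ occurs either in no triple of $\cL$ or in at least $0.9n$ triples. By \eqref{eq:pyth}, further pins cannot increase the loads of a regular set.

\begin{lemma}\label{lem:energy}
There are constants $c_3,C_3>0$ for which the following holds, with $\varepsilon=c_3/K^2$. Let $\cL$ be regular for $s$, with all its triples of load at most $\lambda$, where $1\le\lambda\le\lambda_0$. Suppose that no two further pins reduce its energy below $(1-\varepsilon)\cE$. If $\cE\ge C_3K^2\lambda^2$, then $Z$ is negligible.
\end{lemma}
\begin{proof}
Draw $p=(j,j';b,b')$ with $j$ uniform, $j'$ uniform in the cell of $j$, and $b\ne b'$ uniform. We allow $j=j'$, in which case $p$ is not a swap. Call a swap \emph{light} if both of its triples, $(j,b,b')$ and $(j',b,b')$, lie in $\cL$. Let $g_p(q)=D(p,q)$ if $p$ and $q$ are disjoint light swaps, and $g_p(q)=0$ otherwise. Put
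\[
S_p=\sin2\pi g_p,\qquad\mu=\E_p\int\psi(g_p),\qquad\delta=(\varepsilon+1/\cE)^{1/2}.
\]
We first prove that, for all $p$, $q$ and all real functions $\phi$,
\begin{gather}
\int\psi(g_p)\lesssim\lambda,\qquad \E_p\psi(g_p(q))\lesssim\lambda/n,\qquad \mu\gtrsim\cE/n,\label{eq:basic}\\
\E_p\langle\phi,S_p\rangle^2\lesssim\delta\mu\|\phi\|^2.\label{eq:cov}
\end{gather}

\emph{Proof of \eqref{eq:basic}.} Since $j$ and $j'$ share a cell, disjoint $p$ and $q$ have $\alpha=R_{ij}-R_{ij'}-R_{i'j}+R_{i'j'}$. Also $\psi(\alpha\beta)\le\alpha^2\kappa$. Summing gives the first bound from the two loads of $p$, and the second from the two loads of $q$.

For the third, fix a light $p$ and $(i,a,a')\in\cL$ with $i\notin\{j,j'\}$. By regularity and \eqref{eq:half}, at least $0.4n-3$ vertices $i'\notin\{i,j,j'\}$ make $q$ light and satisfy $A_{i'j}=A_{i'j'}$. For them, $\psi(g_p(q))=(A_{ij}-A_{ij'})^2\kappa$. The bound follows because each cell $P$ satisfies
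\[
\frac1{|P|}\sum_{j,j'\in P\setminus\{i\}}(A_{ij}-A_{ij'})^2=\frac{2|P\setminus\{i\}|}{|P|}\sum_{j\in P}R_{ij}^2\ge\sum_{j\in P}R_{ij}^2 .
\]

\emph{Proof of \eqref{eq:cov}.} Fix a light $p$. Pin its two vertices to obtain $s'$, with residual $R'$. Extend $S_p$ by zero to $i=i'$. Then $S_p(i,i';a,a')$ depends on $i,i'$ only through their $s'$-cells. Now let $p'=(j,j';b,b')$ denote a second light draw, and put $x_i=A_{ij}-A_{ij'}\in\{0,\pm1\}$. For $z\in\mathbb R^V$ define
\[
T_z(q)=\one[a,a',b,b'\text{ distinct}]\,\sin(2\pi\beta)\,\big(z_i\cos(2\pi\beta x_{i'})-z_{i'}\cos(2\pi\beta x_i)\big).
\]
Take $z_i=R_{ij}-R_{ij'}$ and $z'_i=R'_{ij}-R'_{ij'}$. The vector $z$ agrees with $x$ outside $\{j,j'\}$. So $T_z=S_{p'}$ on light swaps disjoint from $p'$, and $|T_z|\le2$ everywhere. The vector $z'$ sums to zero on each $s'$-cell, so $\langle S_p,T_{z'}\rangle=0$. Therefore
\[
\langle S_p,S_{p'}\rangle=\langle S_p,T_{z-z'}\rangle+\langle S_p,S_{p'}-T_z\rangle .
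\]
Since $S_p$ is supported on light swaps, the square of the first term is
\[
\lesssim\|S_p\|^2\,n^{-2}\sum_{(i,a,a')\in\cL}(z_i-z_i')^2\kappa(a,a';b,b').
\]
Average over $p'$, counting non-light draws as zero. By \eqref{eq:pyth} and the hypothesis on further pins, the result is $\lesssim\|S_p\|^2\varepsilon\cE/n$. The second term involves only swaps meeting $p'$. They have measure $O(1)$, and a given swap meets $p'$ with probability $O(1/n)$. So its mean square is $\lesssim\|S_p\|^2/n$. Averaging over $p$ gives
\[
\E_{p,p'}\langle S_p,S_{p'}\rangle^2\lesssim\mu(\varepsilon\cE+1)/n\lesssim\delta^2\mu^2 .
\]
The left side is the squared Hilbert--Schmidt norm of $\E_pS_p\otimes S_p$, which proves \eqref{eq:cov}.

\emph{A random walk.} Let $c_1$ be a small constant, $\ell=\lfloor c_1n/\lambda\rfloor$, and $w=\ell\mu$. Then $w\gtrsim c_1C_3K^2\lambda$. Make independent draws $p_1,\dots,p_\ell$. A draw is \emph{fresh} if it is a swap disjoint from all earlier draws. Complete the fresh draws uniformly to a frame and choose uniform states. The resulting ordering is uniform, because its law is invariant under permutations of the positions.

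Let the $\xi_t$ be independent differences of fair bits, and let $\eta_t=\xi_t\one[p_t\text{ fresh}]$. Let $I_t$ indicate the swaps disjoint from $p_1,\dots,p_t$. Put
\[
Y_t=\sum_{l\le t}\eta_lg_{p_l},\qquad W_t=\int I_t\,\psi(Y_t).
\]
Lemma~\ref{lem:dec}, applied to the fresh draws with $J$ indexing the light ones, gives $|Z|^2\lesssim\E e^{-cW_\ell}$. By \eqref{eq:psi},
\begin{align*}
W_t-W_{t-1}={}&\eta_t^2\int I_{t-1}\psi(g_{p_t})
-\int I_{t-1}\psi(Y_{t-1})\Big(\tfrac12\eta_t^2\psi(g_{p_t})+\one[q\text{ meets }p_t]\Big)\\
&+2\eta_t\langle I_{t-1}\sin2\pi Y_{t-1},S_{p_t}\rangle .
\end{align*}
Weight each pair $(p,q)$ by its contribution to $\mu$. By \eqref{eq:basic}, each line carries weight $O(\lambda/n)$. Stop the walk when $W_t>w$, or when the draws have met more than half of this weight. By Lemma~\ref{lem:lines}, the second event has negligible probability.

Before stopping, the three terms behave as follows, given the past.
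\begin{itemize}[leftmargin=2em]
\item The first lies in $[0,O(\lambda)]$ and has mean in $[\mu/4,\mu/2]$.
\item The subtracted term lies in $[0,O(\lambda)]$. Its mean is $O(\lambda w/n)$, which is at most $\mu/8$ when $c_1$ is small.
\item The third is $O(\sqrt{\lambda w})$ in absolute value. It has mean zero and, by \eqref{eq:cov}, variance $O(\delta\mu w)$.
\end{itemize}
Thus each step has drift in $[\mu/8,\mu/2]$. By Freedman's inequality, except with negligible probability, the martingale part of the stopped walk stays within
\[
O\Big(\sqrt{K(\lambda w+\delta w^2)}+K\sqrt{\lambda w}\Big)\le w/16,
\]
provided $C_3$ is large and $c_3$ is small. In that case the walk never exceeds $w$. So $W_\ell\ge w/16\ge K$ except with negligible probability, and $Z$ is negligible.
\end{proof}

A \emph{point} is a pair $u=(i,a)$ of a vertex and a position.

\begin{proposition}[Inverse theorem]\label{prop:inverse}
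Either $Z$ is negligible, or there are
\begin{itemize}[leftmargin=2em]
\item a tuple $s$ of length $O(K^3)$, with residual $R$;
\item a set $B$ of $O(K^3n)$ points, where membership of $(i,a)$ depends on $i$ only through its cell;
\item a symmetric matrix $\theta$ with zero diagonal and entries in $[-\frac12,\frac12]$, and reals $t_a,\gamma$, such that $\Theta_{ab}\equiv\theta_{ab}+t_a+t_b+\gamma\pmod1$ for $a\ne b$;
\end{itemize}
for which the functions
\[
h\big((i,a),(j,b)\big)=R_{ij}\theta_{ab}\,\one[(i,a),(j,b)\notin B],\qquad\rho(u)=\frac1n\sum_{u'}h(u,u')^2
\]
satisfy $\rho(u)\le1$ for all $u$ and $\sum_u\rho(u)\lesssim K^2n$.
\end{proposition}
\begin{proof}
Assume that the negligible alternative never occurs in Lemmas~\ref{lem:heavy} and~\ref{lem:energy}. Start with $s$ and $\lambda=\lambda_0$ from Lemma~\ref{lem:heavy}, and let $\cH$ be the set of triples of full load above $\lambda_0$. At each stage, let $\cL$ consist of the triples outside $\cH$ whose position pair occurs in at most $n/10$ triples of $\cH$. Then $\cL$ is regular and omits at most $10|\cH|$ triples. We maintain that its triples have load at most $\lambda$.

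While $\cE\ge1$ and two further pins reduce the energy below $(1-\varepsilon)\cE$, add those pins. When this stops, Lemma~\ref{lem:energy} gives $\cE\lesssim K^2\lambda^2$. If $\lambda=1$, finish. Otherwise add to $\cH$ the triples of $\cL$ with load above $\lambda/2$, of which there are $O(K^2\lambda n^2)$. Halve $\lambda$ and repeat.

The energy starts at most $4n^2$ and never increases, so we add $O(\varepsilon^{-1}\log n)=O(K^3)$ pins in total. At the end, $\cE\lesssim K^2$ and $\cL$ omits $O(K^2\lambda_0n^2)=O(K^3n^2)$ triples.

Choose distinct positions $a_0,a_1,a_2$ at random. For $a\ne b$, let $\theta_{ab}\in(-\frac12,\frac12]$ represent modulo one the symmetric expression
\[
\Theta_{ab}-\Theta_{aa_0}-\Theta_{ba_0}+\Theta_{a_0a_1}+\Theta_{a_0a_2}-\Theta_{a_1a_2}
=\beta(a,a_0;b,a_1)+\beta(a,a_2;a_1,a_0).
\]
Put $(i,a)$ in $B$ if $a\in\{a_0,a_1,a_2\}$, or if one of $(i,a,a_0)$, $(i,a,a_1)$, $(i,a,a_2)$, $(i,a_1,a_0)$ is missing from $\cL$. Then $\E|B|\lesssim K^3n$. For $(i,a),(j,b)\notin B$ with $a\ne b$,
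\[
R_{ij}^2\theta_{ab}^2\le R_{ij}^2\kappa(a,a_0;b,a_1)+R_{ij}^2\kappa(a,a_2;a_1,a_0),
\]
and both terms occur in the sum defining $\cE$. Averaging gives $\E\sum_u\rho(u)\lesssim n\cE$. By Markov's inequality, some choice of $a_0,a_1,a_2$ satisfies both bounds up to a constant factor. Finally, add to $B$ the $O(K^2n)$ points with $\rho(u)>1$. This condition depends only on the cell and the position.
\end{proof}

\subsection{Small energy implies low degree}

Let $X=\{(v_a,a):a\in[n]\}$ be the points of an ordering, and put $Q_h=\frac12\sum_{u,u'\in X}h(u,u')$. Let $\Pi_M$ be the orthogonal projection in $L^2$ of a uniform ordering onto the span of the functions that depend only on the positions of $M$ vertices.

\begin{lemma}\label{lem:degree}
Let $h$ be a real symmetric function on pairs of points that vanishes on pairs sharing a line. Suppose $|h|\le1$, $\sum_{u'}h(u,u')=0$ and $\rho(u)\le1$ for all $u$, and $\sum_u\rho(u)\lesssim K^2n$. Then $\|(1-\Pi_M)\chi(Q_h)\|_2$ is negligible for some $M=O(K^3)$ that depends only on these bounds.
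\end{lemma}
\begin{proof}
\emph{Typical orderings.} Put $\varphi(u)=\sum_{u'\in X}h(u,u')$, and
\[
T_1=\sum_{u,u'\in X}h(u,u')^2,\qquad T_2=\sum_{u\in X}\varphi(u)^2 .
\]
Any $r\le2K$ distinct points lie in $X$ with probability at most $(2/n)^r$. Expand $\E T_1^K$ and sum over one pair at a time. A pair with two, one or no new points contributes a factor $O(K^2)$, $O(K)$ or $O(K^2)$, respectively. So $\E T_1^K\le(CK^2)^K$, and $T_1\lesssim K^2$ except with negligible probability.

Condition on $u\in X$, where $\rho(u)>0$. Call an entry $h(u,u')$ large if its absolute value exceeds $\sqrt{\rho(u)/K}$. There are at most $Kn$ large entries, and their absolute values sum to at most $n\sqrt{K\rho(u)}$. Since all entries sum to zero, the contribution of the small entries to $\varphi(u)$ has mean $O(\sqrt{K\rho(u)})$. By Bernstein's inequality, except with negligible probability, that contribution is itself $O(\sqrt{K\rho(u)})$, and only $O(K)$ large entries have $u'\in X$. Cauchy--Schwarz then gives
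\[
\varphi(u)^2\lesssim K\Big(\rho(u)+\sum_{u'\in X}h(u,u')^2\Big).
\]
Take a union bound over the $n$ positions. Bernstein's inequality also gives $\sum_{u\in X}\rho(u)\lesssim K^2$. Hence $T_2\lesssim K^3$ except with negligible probability.

\emph{Typical frames.} Both $T_1$ and $T_2$ are at most $n^3$. By Markov's inequality, for all but a negligible fraction of frames, their means over the states are $O(K^2)$ and $O(K^3)$. Fix such a frame, encode its states by signs, and write
\[
Q_h=d_0+\sum_pd_p\sigma_p+\sum_{p<q}d_{pq}\sigma_p\sigma_q .
\]
Only the four terms between the points of $p$ and those of $q$ depend on both $\sigma_p$ and $\sigma_q$. If $u,u'$ are the points placed by $p$, then $Q_h-\varphi(u)-\varphi(u')+h(u,u')$ does not depend on $\sigma_p$. By Cauchy--Schwarz,
\[
\sum_{p<q}d_{pq}^2\lesssim\E_\sigma T_1\lesssim K^2,\qquad\sum_pd_p^2\lesssim\E_\sigma(T_1+T_2)\lesssim K^3 .
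\]

A random partition shows that the swaps split into $O(K^2)$ groups such that the sum of $d_{pq}^2$ within groups is at most $c^2$, for a small constant $c$. For a group $J$, let $s_J=\sum_{p\in J}(d_p^2+K\sum_{q\ne p}d_{pq}^2)$. Fix the signs outside $J$. Then $Q_h$ is a constant plus a linear form $L_1$ plus a quadratic form $L_2$, with $\|L_2\|_2\le c$. By Hoeffding's inequality, $\|L_1\|_2^2\lesssim s_J$ except with negligible probability.

Hypercontractivity~\cite[Theorem 9.21]{odonnell} states that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $f$ of degree $d$ and $p\ge2$. So the first $r$ terms of the Taylor series of $\chi(L_1+L_2)$ have $L^2$ error at most
\[
\frac{(2\pi\|L_1+L_2\|_{2r})^r}{r!}\le\Big(O\big(\sqrt{s_J/r}\big)+4\pi ec\Big)^r\le e^{-K}
\]
for $r=r_J=\lceil C(K+s_J)\rceil$. Thus $\chi(Q_h)$ has negligible Fourier weight on sets with at least $2r_J$ elements in $J$. Summing over groups, it has negligible weight above some degree $M_0=O(K^3)$, which we choose to be the same for all these frames.

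\emph{Passing to the symmetric group.} Let $\mathcal M$ be a uniformly random matching of $\lfloor n/2\rfloor$ pairs of positions. Let $N_{\mathcal M}=\frac12\sum_{\{a,a'\}\in\mathcal M}(1-\tau_{aa'})$, where $\tau_{aa'}$ exchanges two positions. On each frame with position pairs $\mathcal M$, this operator multiplies a Fourier character by its degree. Let $P$ be the average over $\mathcal M$ of the spectral projection $\one[N_{\mathcal M}>M_0]$. We have shown that $\langle f,Pf\rangle$ is negligible for $f=\chi(Q_h)$.

Both $P$ and $\E N_{\mathcal M}$ are central in the group algebra, so they act by scalars on the isotypic component of each partition $\nu$ of $n$. By Frobenius' formula~\cite{ds}, the normalized character of a transposition is the sum of the contents of $\nu$ divided by $\binom n2$. This is at most $(\nu_1-1)/(n-1)$. So the scalar of $\E N_{\mathcal M}$ is at least $(n-\nu_1)/4$.

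The range of $\Pi_M$ is the sum of the components with $n-\nu_1\le M$~\cite{efp}. Take $M=8M_0$. Since $\E N_{\mathcal M}\preceq M_0+nP$, the scalar of $P$ is at least $1/n$ on all other components. Hence $\|(1-\Pi_M)f\|_2^2\le n\langle f,Pf\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

If both $Z_\Theta(G)$ and $Z_\Theta(H)$ are negligible, we are done. Otherwise, by symmetry, assume that Proposition~\ref{prop:inverse} gives $s,B,\theta,h$ for $G$.

\emph{Types.} The type of a tuple of at most $k$ vertices is the set of $k$-variable counting formulas that it satisfies. It determines the equalities and adjacencies in the tuple, the types of its subtuples, and the number of its extensions of each type up to length $k$. Since $G\equiv_kH$, some tuple in $H$ has the same type as $s$. Call it $s$ as well.

Each color produced by color refinement after pinning $s$ is definable with $|s|+2$ variables~\cite{cfi}. So the cells of $G$ and $H$ correspond, with equal sizes and densities. Use this correspondence to define $B$ and $h$ in $H$, with the same $\theta$. The sums of $R_{ij}^2$ over cells are determined by sizes and densities, so the bounds of Proposition~\ref{prop:inverse} hold in $H$ too. Rows of $R$ sum to zero on cells. Hence Lemma~\ref{lem:degree} applies to $\tau h$ in both graphs, for every $\tau\in[0,1]$, with one value of $M$. Write $\Pi=\Pi_M$, and write $\tp(w)$ for the type of $(s,w)$.

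\emph{Rules.} An \emph{$\ell$-rule} is a pair of functions, one on orderings of $G$ and one on orderings of $H$, given by a common formula
\[
\Phi(v)=\sum_{w\in V^\ell}f\big(\tp(w,v_1),\dots,\tp(w,v_n)\big),
\]
where $f$ is any complex-valued function and $V$ is the respective vertex set. The arguments of $f$ reveal $\tp(w)$, the positions of $w$, and the cell of each $v_a$ together with its adjacencies to $w$. All tuples below have length $O(K^3)$, and we take $k$ larger than these lengths. Rules have three properties.
\begin{enumerate}[label=(\alph*)]
\item \emph{The two functions of a rule have the same mean.} For fixed $w$, the arguments of $f$ are a uniform rearrangement of a multiset determined by $\tp(w)$. Each type occurs equally often in the two graphs.
\item \emph{The $\ell$-rules form a finite-dimensional vector space containing the constants, and the product of an $\ell$-rule and an $\ell'$-rule is an $(\ell+\ell')$-rule.} This follows from the definition. In particular, an $\ell$-rule is also an $(\ell+1)$-rule.
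\item \emph{The projection $\Pi$ maps rules to $M$-rules.} Define $T\Phi=\sum_{w'\in V^M}\E[\Phi\mid\text{positions of }w']$. Given these positions, the law of $(\tp(w,v_a))_a$ depends only on them and on $\tp(w',w)$. Summing over $w$ leaves a function of these positions and of $\tp(w')$. So $T\Phi$ is an $M$-rule. The operator $T$ is a sum of orthogonal projections and has the same range as $\Pi$. Its spectrum depends only on $n$ and $M$. Thus $\Pi$ is a polynomial in $T$ without constant term, and the polynomial is the same for both graphs.
\end{enumerate}

\emph{The part of small energy.} The function $Q_h$ is a $2$-rule. View it as a multiplication operator, and put
\[
f_\tau=\chi(\tau Q_h),\qquad g_\tau=\exp(2\pi\mathrm i\tau\,\Pi Q_h\Pi)\,1 .
\]
By (b), (c) and the power series, $g_1$ is an $M$-rule. The difference $\Delta_\tau=\Pi f_\tau-g_\tau$ starts at zero and satisfies
\[
\Delta_\tau'=2\pi\mathrm i\,\Pi Q_h\Pi\,\Delta_\tau+2\pi\mathrm i\,\Pi Q_h(1-\Pi)f_\tau .
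\]
Since $\Pi Q_h\Pi$ is self-adjoint, $\|\Delta_1\|_2\le2\pi\|Q_h\|_\infty\sup_\tau\|(1-\Pi)f_\tau\|_2$. We have $\|Q_h\|_\infty\le n^2$. By Lemma~\ref{lem:degree}, $\|\chi(Q_h)-g_1\|_2$ is negligible in both graphs.

\emph{The remaining part.} Call $v_a$ exceptional if $(v_a,a)\in B$. Modulo one,
\[
Q-Q_h\equiv\sum_a\Big(t_a+\frac\gamma2\Big)\deg(v_a)+\sum_{a<b}\theta_{ab}(A-R)_{v_av_b}
+\sum_{\substack{a<b\\ v_a\text{ or }v_b\text{ exceptional}}}\theta_{ab}R_{v_av_b}.
\]
The right side is determined by the cells of $v_1,\dots,v_n$ and their adjacencies to the exceptional vertices, in the same way for both graphs. By Bernstein's inequality, there is $L=O(K^3)$ such that $|X\cap B|\le L$ except with negligible probability. The function
\[
\Phi=\chi(Q-Q_h)\,\one[|X\cap B|\le L]
\]
is an $L$-rule: sum over tuples $w$ of length at most $L$, and keep the term in which $w$ lists the exceptional vertices in order of position.

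Since $|\Phi|\le1$, in each graph $Z_\Theta$ differs negligibly from $\E[\Phi g_1]$. By (a) and (b), this mean is the same for $G$ and $H$.\qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sketch}}

Say that a function on graphs has \emph{norm at most $L$} if it is a combination of functions $x\mapsto\chi(\sum_{a<b}\Theta_{ab}x_{ab})$ whose coefficients have absolute sum at most $L$. Under the hypotheses of Theorem~\ref{thm:char}, any such function $f$ satisfies
\begin{equation}\label{eq:norm}
|\E_vf(G^v)-\E_vf(H^v)|\le Le^{-K}.
\end{equation}
So does any average of such functions.

Every halfspace on $\{0,1\}^N$ can be written with integer weights and threshold of size $2^{O(N\log(2N))}$~\cite{muroga}. Take $N=\binom n2$. The values of $\langle a,x\rangle-b$ then lie in $[-q/2,q/2)$ for an even $q$ with $\log q=O(n^3)$. Regard the sign function on this interval as a function on $\mathbb Z/q$. It has mean zero, and a geometric sum bounds its $r$th Fourier coefficient by $O(1/\min(r,q-r))$. Thus every halfspace has norm $O(n^3)$.

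Suppose $G,H\in\cX$ have different labels. By \eqref{eq:margin}, their mean scores over orderings differ by at least $2/(3m)$. If $G\equiv_kH$ with $k\ge CK^3$ and $K$ a large multiple of $\log(mn)$, this contradicts \eqref{eq:norm}. Theorem~\ref{thm:upper} follows.

Norms are submultiplicative, so a linear decision tree of depth $d$ has norm $n^{O(d)}$. An $s$-bit sketch has norm at most $2^{s/2}$, by Fourier expansion on its group and Parseval's identity. In both cases the mean outputs on differently labeled graphs differ by at least $2/3$. Corollary~\ref{cor:sketch} follows from \eqref{eq:norm}.\qed

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:tensor}}

For even $N$ and integers $0\le z\le N$,
\begin{equation}\label{eq:parity}
\sum_{t=0}^N(-1)^t\,\sgn(z-t+\tfrac12)=(-1)^z .
\end{equation}
For each large even $\nu$, fix a connected cubic expander $\Omega$ on $\nu$ vertices~\cite{bollobas}. By expansion, there is an absolute $\delta>0$ such that deleting at most $\delta\nu$ vertices leaves a component with more than $\nu/2$ vertices, which we call giant. Let $E(z)$ be the set of edges at a vertex $z$. We use two vectors $c\in\F_2^{V(\Omega)}$: the zero vector and the indicator of one vertex.

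\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The classifier.} Over $\F_2$, $e(U)$ is a quadratic form with alternating bilinear form $A$, and it is linear on $\ker A$. Squaring gives $\Gamma(G)^2=\E_U(-1)^{e(U)}\one[U\in\ker A]$, which is $0$ or $2^{-\operatorname{rank}A}$. The rank is even. So $y_r(G)=-1$ implies $\Gamma(G)\le2^{-r-1}$.

Let $\gamma=\frac34\,2^{-r}$, and take an even $N$ with $\binom n2\le N\le n^2$. Give each vertex an independent fair bit $u_i$. Using the shared noise, choose each $t\in\{0,\dots,N\}$ with probability $1/(N+1+\gamma)$, and set
\[
\mathbf a_{ij}=(-1)^tu_iu_j,\qquad\mathbf b=(-1)^t(t-\tfrac12).
\]
With the remaining probability, set $\mathbf a=0$ and $\mathbf b=1$. By \eqref{eq:parity}, the score is $(\Gamma(G)-\gamma)/(N+1+\gamma)$. It has sign $y_r(G)$ and size $\Omega(2^{-r}n^{-2})$, which gives the sample bound.

\emph{Two graphs with different labels.} We may assume $r$ is large. Let $\nu\in\{r-1,r\}$ be even. We use a standard variant of the Cai--F\"urer--Immerman graphs; see~\cite{roberson}. The vertices are pairs $(z,\alpha)$ with $z\in V(\Omega)$, $\alpha\in\F_2^{E(z)}$ and $\sum_e\alpha_e=c_z$. Join $(z,\alpha)$ to $(z',\alpha')$ if $e=zz'$ is an edge and $\alpha_e\ne\alpha'_e$. The two choices of $c$ give graphs $G_0$ and $G_1$.

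For a random set $U$, let $n_z$ be the parity of the number of its elements over $z$, and let $w_z$ be the sum of their vectors $\alpha$. The pairs $(n_z,w_z)$ are independent, and each is uniform subject to $\sum_ew_{z,e}=c_zn_z$. Moreover,
\[
e(U)\equiv\sum_z\sum_{e=zz'}w_{z,e}\,n_{z'}\pmod2 .
\]
Averaging over $w_z$ gives zero unless $n_{z'}$ takes one value $n'$ on the three neighbors of $z$. In that case it gives $(-1)^{c_zn_zn'}$. The surviving assignments $(n_z)$ are the two constant ones, together with the indicators of the two sides if $\Omega$ is bipartite. Only the all-ones assignment is sensitive to $c$. Hence $\Gamma(G_0)=2^{-j}$ for some $j\in\{\nu-1,\nu-2\}$, and
\[
\Gamma(G_1)=\Gamma(G_0)-2^{1-\nu}\le\Gamma(G_0)/2 .
\]
Add $r-j\le3$ disjoint edges to both graphs, each of which halves $\Gamma$. Then pad with isolated vertices to reach $n$. The resulting graphs have different labels.

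\emph{Equivalence.} We recall the argument of~\cite{cfi}, in the bijective $k$-pebble game that characterizes $\equiv_k$~\cite{hella}. Let $k=\lfloor\delta\nu\rfloor$. A vertex of $\Omega$ is marked if a pebble lies over it. Duplicator maintains $f\in\F_2^{E(\Omega)}$ such that $\sum_{e\in E(z)}f_e=c_z$ fails at exactly one vertex, the defect. The defect lies in the giant component of the unmarked vertices, and pebbles are matched by $(z,\alpha)\mapsto(z,\alpha+f|_{E(z)})$. Initially $f=0$.

After a pebble is lifted, she defines her bijection separately over each $z$. She chooses a path of unmarked vertices from the defect to the giant component that would remain if $z$ were also marked. She adds this path to $f$ and uses the resulting map over $z$. She keeps that vector if Spoiler plays there. The existing pebbles are unaffected and adjacency is preserved. On the added vertices she uses the identity. So the width exceeds $k=\Omega(r)$.
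\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Take $\nu=n/3$ and the universe $E(\Omega)\times\F_2$, which has size $n$. For each vertex $z$, list its edges as $e_1,e_2,e_3$. For each $\alpha\in\F_2^3$ with sum $c_z$, put the tuple
\[
\big((e_1,\alpha_1),(e_1,\alpha_1+1),(e_2,\alpha_2),(e_2,\alpha_2+1),(e_3,\alpha_3),(e_3,\alpha_3+1)\big)
\]
in the relation. The two choices of $c$ give two tensors. Label their isomorphic copies by $(-1)^{\sum_zc_z}$.

Give each element an independent uniform $u_i\in[0,1]$, and put
\[
a_{i_1\dots i_6}=\one[u_{i_1}<u_{i_2},\ u_{i_3}<u_{i_4},\ u_{i_5}<u_{i_6}].
\]
Let $(e,s_e)$ be the element over $e$ with the smaller noise value. Then $\langle a,x\rangle$ counts the vertices $z$ with $\sum_{e\in E(z)}s_e=c_z$. Each edge has two ends and $\nu$ is even, so this count is almost surely congruent to $\sum_zc_z$ modulo two. In particular, the labeling is well defined. Choose $t$ uniformly from $\{0,\dots,\nu\}$, and take $\mathbf a=(-1)^ta$ and $\mathbf b=(-1)^t(t-\frac12)$. This RLC is invariant. By \eqref{eq:parity} its score is $y(x)/(\nu+1)$, so $O(n^2)$ samples suffice.

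For the width, use the strategy above with the maps $(e,\alpha)\mapsto(e,\alpha+f_e)$, letting a pebble over $e$ mark both ends of $e$. Such a map matches the tuples belonging to every vertex except the defect, and a pebbled tuple can only belong to a marked vertex. So Duplicator wins with $\lfloor\delta\nu/2\rfloor=\Omega(n)$ pebbles.
\end{proof}

\end{document}
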